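# Optimal Max-Based Sketches for Maximum Inner Product Search over Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum inner product search over sparse vectors can be run on sketches that never underestimate a score. The Sinnamon sketch of Bruch, Nardini, Ingber and Liberty does this by hashing the $\psi$ non-zero values of a document into $m$ cells, each of which keeps a maximum. Existing analyses evaluate that one rule. We ask how accurate $m$ maxima can be when a coordinate may write any function of its value to any cell and the decoder is arbitrary. For random sparse vectors and every ratio $\alpha=m/\psi$, we determine the optimal limiting probability of error exactly. For bounded values with a bounded density, we also determine the optimal expected error up to a constant factor. It is $\Theta(e^{-\pi^2\alpha/6})$ if the functions written are monotone and $\Theta(e^{-\pi^2\alpha/4})$ in general. The same rates govern inner products. As the target error tends to zero, Sinnamon needs 3.42 times as many cells as a one-line modification of it. With signed queries, it needs 10.27 times as many as an optimal sketch.

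## 1 Introduction

Retrieval with sparse representations comes down to finding, for a query $q\in\mathbb R^n$ and a collection $\mathcal X\subset\mathbb R^n$, the set

$$\operatorname*{arg\,max}^{(k)}_{x\in\mathcal X}\ \langle q,x\rangle. \tag{1}$$

Sinnamon [6] approaches this problem with two structures. An inverted index stores the set $nz(x)$ of active coordinates of each document, and a sketch approximates their values. Each value is written to $h$ of $m$ cells, and a cell retains the largest value it receives. The smallest of a coordinate's $h$ cells is then an upper bound on its value. A second, mirrored sketch supplies the lower bounds needed for negative query entries.

Maxima suit streaming data, because the order and repetition of updates do not affect them. That property does not depend on what is written. It holds for every sketch of the form

$$u_k(x)=\max_{j\in nz(x)} f_{kj}(x_j),\qquad k=1,\dots,m, \tag{2}$$

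where the $f_{kj}$ take values in $\mathbb R\cup\{-\infty\}$. We call this a *max-sketch*. It is *monotone* if every $f_{kj}$ is non-decreasing. A monotone sketch commutes with coordinate-wise maxima, so the sketches of several documents merge into a sketch of their upper envelope. Sinnamon uses only the functions $t$ and $-\infty$, together with $-t$ in its mirrored half.

How accurate is the best max-sketch? Counting bits does not answer this, since the cells hold arbitrary real numbers. The answer is governed by two functions:

$$g(z)=-\ln(1-e^{-z}),\qquad G(\lambda)=\int_0^\lambda g(z)\,dz=\frac{\pi^2}{6}-\mathrm{Li}_2(e^{-\lambda}), \tag{3}$$

where $\mathrm{Li}_2(b)=\sum_{r\ge1}b^r/r^2$. Suppose documents have $\psi$ active coordinates on average, and put $\alpha=m/\psi$. Let $\beta>0$ solve $\beta=\alpha G(\beta)$, and put $b=e^{-\beta}$. We show that the smallest possible probability of overestimating a value is, in the sparse limit, exactly

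$$P^*(\alpha)=b-\alpha\big[\,b+(1-b)\ln(1-b)\,\big]. \tag{4}$$

At $\alpha=\frac12,1,2$ this equals $0.52$, $0.22$ and $0.039$. The best figures reported for Sinnamon at those sizes are $0.57$, $0.37$ and $0.17$.

We then determine the size of the error. Sinnamon's expected error, with the best $h$, is $e^{-((\ln2)^2+o(1))\alpha}$. The optimum is $\Theta(e^{-\pi^2\alpha/6})$ among monotone max-sketches and $\Theta(e^{-\pi^2\alpha/4})$ among all max-sketches.

These constants have simple explanations. The number $(\ln2)^2$ is the area of the largest rectangle under the graph of $g$, and $\pi^2/6$ is the entire area. Sinnamon ranks coordinates in the same order in every cell, so small values lose everywhere and are left with the rectangle. Giving each coordinate a high rank in some cells and a low rank in others recovers the entire area. The further factor $3/2$ comes from making a large error require two nearly independent accidents: the true value must be hidden by other coordinates, and so must a false one.

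Section 2 discusses earlier work. Sections 3 and 4 describe three sketches, and Section 5 analyzes them and proves matching lower bounds. Section 6 evaluates the formulas at small sizes, and Section 7 discusses what remains open.

## 2 Related Work

The rule of writing maxima and reading minima appears in the compact approximators of Boldi and Vigna [4], which extend Bloom filters [3] to lattice-valued functions. Bruch et al. [6] combine it with an inverted index and derive its error distribution for real values. They later use a variant for clustering [7]. These works study a fixed rule, and we know of no lower bound that covers the class (2).

The same algebra underlies tropical group testing. Wang, Gabrys and Vardy [19] introduce additive *delays*, and the offsets of Section 3 are delays in their sense. Paligadu, Johnson and Aldridge [17] study random designs without delays. Their tropical COMP decoder is Sinnamon's decoder with the order reversed, and they show that it returns the extremal consistent vector. Both works aim to recover a whole vector with unknown support. We assume the support is known and measure the error that remains with a constant number of cells per value.

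Our lower bounds start from an argument of Aldridge [2], which builds on Agarwal, Jaggi and Mazumdar [1]. It uses a correlation inequality to bound the probability that an item is disguised in all of its binary tests, and then averages logarithms. We apply it to ordered cells. The exact formula (4) and the exponent $\pi^2/4$ each need a further argument.

Our constructions borrow two other ideas. Keeping the identity and value of the item with the highest hashed priority is familiar from min-wise hashing and sampling sketches [5, 9]. The decomposition in Appendix A is the classical one showing that items from a decreasing density pack perfectly into bins, which goes back to Knödel, Karp and Loulou [8, 15].

Other work measures space in bits, for inner product filters [16], dynamic membership filters [14] and retrieval structures [10], or combines updates by addition [13]. None of these settles the accuracy of real-valued maxima. The constant $\pi^2/6$ also occurs in the Fisher information of cardinality sketches [18], which concerns a different estimation task.

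## 3 Stagger: A Monotone Sketch with Offsets

We take values to lie in $[0,1]$. Because $nz(x)$ is known, any bounded interval, signed or not, reduces to this one by an affine change. All our sketches use independent, fully random mappings $\pi_0,\dots,\pi_{h-1}:[n]\to[m]$.

Stagger differs from Sinnamon only in subtracting $o$ from the value written through $\pi_o$:

$$u_k=\max\{x_j-o:\ j\in nz(x),\ \pi_o(j)=k\},\qquad \overline x_j=\min_{0\le o<h}\big(u_{\pi_o(j)}+o\big). \tag{5}$$

Clearly $x_j\le\overline x_j\le1$. A query reads the same $h$ cells as in Sinnamon, and the offset costs $\lceil\log_2h\rceil$ extra bits per cell.

A write with a larger offset never exceeds one with a smaller offset. Adding a mapping therefore never worsens a decoded value, so Stagger does not saturate as $h$ grows.

## 4 Pack and Shuffle: Sketches with Priorities

### 4.1 Indexing

In the next two sketches, coordinate $j$ sends a record $(y_o,j,x_j)$ to cell $\pi_o(j)$, where $y_o$ is a *priority*. A cell keeps the lexicographically largest record. Once the randomness is fixed, only finitely many pairs $(y_o,j)$ can occur. Encoding a record as $2\cdot\mathrm{rank}(y_o,j)+x_j$ shows that these are max-sketches.

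**Pack** draws its priorities from the following distribution, constructed in Appendix A.

**Lemma 4.1.** *There is a random finite tuple $(y_0,\dots,y_{H-1})$ of positive numbers with $\mathbb E\,\#\{o:y_o\ge y\}=\alpha g(y)$ for all $y>0$, and with the following form. With probability $\alpha g(\beta)$ it is a single number, with sub-probability density $\alpha/(e^y-1)$ on $(\beta,\infty)$. Otherwise its entries sum to exactly $\beta$.*

Each coordinate is assigned an independent tuple, once for the whole collection. It uses the entries as priorities if $H\le h$, and writes nothing otherwise. The priorities do not depend on the value, so Pack is monotone.

**Shuffle** makes the priorities depend on the value. Set

$$h=\lceil4\alpha^2\rceil,\qquad z_c=\frac{c+1/2}{\alpha},\qquad Q=\prod_{c=0}^{h-1}(1-e^{-z_c}),\qquad K=\lceil Q^{-1/2}\rceil.$$

Divide $[0,1]$ into $K$ intervals of equal length, called *levels*. For each coordinate $j$ and level $\ell$, independently draw a uniform permutation $\sigma_{j\ell}$ of $\{0,\dots,h-1\}$ and uniform numbers $\theta_{j\ell o}\in[0,1]$. When $x_j$ lies in level $\ell$, it is sent to cell $\pi_o(j)$ with priority

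$$y_{j\ell o}=\theta_{j\ell o}-\sigma_{j\ell}(o).$$

The cells of a coordinate are fixed, and its level decides where it ranks high.

### 4.2 Retrieval

Both decoders read the $h$ cells of an active coordinate $j$ and return an interval $[\underline x_j,\overline x_j]$ containing $x_j$. If one of the cells holds a record of $j$, they return its value exactly.

Otherwise Pack returns $[0,1]$. Shuffle calls a level $\ell$ *feasible* if, for every $o$, the priority stored in cell $\pi_o(j)$ is at least $y_{j\ell o}$. The true level is always feasible, and Shuffle returns the smallest interval containing all feasible levels.

The score of a document is the sum, over its active coordinates, of $q_j\overline x_j$ when $q_j>0$ and $q_j\underline x_j$ when $q_j<0$. It is never less than $\langle q,x\rangle$, and no mirrored sketch is needed.

## 5 Analysis

### 5.1 Notation and Probabilistic Model

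We use the model of [6] with a common activation probability $p$. Let $B_j\sim\mathrm{Bernoulli}(p)$ and $V_j\in[0,1]$, for $j\in[n]$, all be independent. Each $V_j$ has law $\mu$, with CDF $\Phi$ and density at most $C$. Coordinate $j$ of $X$ is active when $B_j=1$, and then $X_j=V_j$. Put $\psi=np$ and $\alpha=m/\psi$. The *sparse limit* is $m\to\infty$ and $m/n\to0$, with $\alpha$ fixed. In the constructions, $h$ is fixed as well.

The functions $f_{kj}$ are measurable and may be random, independently of $X$. A sketch *makes $h$ writes* if, for every $j$ and $t$, at most $h$ of the numbers $f_{kj}(t)$ are finite. A *decoder* sees the functions, all of $u(x)$, and $nz(x)$. It must return $\overline x_j\ge x_j$ for every $x$ and every active $j$. Its error is $\overline Z=\overline X_J-X_J$, where $J$ is uniform in $[n]$ and we condition on $B_J=1$.

The function $g$ is decreasing and is its own inverse. We set $g(0)=\infty$, and note that

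$$1-e^{-g(y)}=e^{-y},\qquad -g'(y)=\frac1{e^y-1}.$$

The ratio $G(y)/y$ decreases from $\infty$ to $0$, so $\beta$ exists and is unique.

We use two published inequalities.

* **Harris [11].** If each event $E_i$ is preserved when entries of $B$ change from $0$ to $1$, then $\mathbb P[\bigcap_iE_i]\ge\prod_i\mathbb P[E_i]$.
* **Joag-Dev and Proschan [12].** If $\sigma$ is a uniform permutation of $\{0,\dots,h-1\}$ and the functions $w_o$ are non-negative and non-increasing, then $\mathbb E\prod_ow_o(\sigma(o))\le\prod_o\mathbb E\,w_o(\sigma(o))$.

### 5.2 Sketching Error

One collision estimate serves all the constructions. For Sinnamon and Stagger, "priority" means the number written.

**Lemma 5.1.** *Suppose the vectors of priorities $(y_0,\dots,y_{h-1})$ sent by active coordinates are i.i.d., independent of the mappings, and have a law that does not depend on $n$ or $m$. Let $\Lambda(y)=\mathbb E\,\#\{o:y_o\ge y\}$. Fix $j$, a set $O\subseteq\{0,\dots,h-1\}$, and real numbers $t_o$. In the sparse limit, the probability that for every $o\in O$ some coordinate other than $j$ sends a priority of at least $t_o$ to $\pi_o(j)$ tends to*

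$$\prod_{o\in O}\big(1-e^{-\Lambda(t_o)/\alpha}\big).$$

*Proof.* The cells of $j$ are distinct with probability $1-O(h^2/m)$. Condition on such cells, and let $T\subseteq O$. A given other coordinate meets the threshold in at least one cell indexed by $T$ with probability

$$p\Big(\sum_{o\in T}\Lambda(t_o)/m+O(h^4/m^2)\Big),$$

because two specified writes land in specified cells with probability $m^{-2}$. Coordinates are independent and $(n-1)p/m\to1/\alpha$. So the probability that none meets a threshold in $T$ tends to $\prod_{o\in T}e^{-\Lambda(t_o)/\alpha}$. Inclusion–exclusion over $T$ gives the claim. ∎

By bounded convergence, the thresholds may also depend on the value and priorities of $j$.

As a baseline, consider Sinnamon. Write $s=1-\Phi(t)$, so that $\Lambda(t)=hs$. For $x\le t$ the lemma recovers the formula of [6]:

$$\mathbb P[\overline X_j>t\mid X_j=x]\to(1-e^{-hs/\alpha})^h=\exp\Big(-\frac\alpha s\,\lambda g(\lambda)\Big),\qquad\lambda=\frac{hs}{\alpha}. \tag{6}$$

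As for Bloom filters, $\lambda g(\lambda)$ has maximum $(\ln2)^2$, at $\lambda=\ln2$. Restricting to $s\ge1-\eta$, for arbitrarily small fixed $\eta$, bounds the error from below for every $h$. Taking $h=\lceil\alpha\ln2\rceil$ and using $s\le1$ bounds it from above. With the best $h$, both $\mathbb P[\overline Z>0]$ and $\mathbb E\overline Z$ are therefore $e^{-((\ln2)^2+o(1))\alpha}$ as $\alpha\to\infty$.

**Theorem 5.2 (Error of Stagger).** *In the sparse limit, for $x\le t\le 1$ and $s=1-\Phi(t)$,*

$$\mathbb P[\overline X_j>t\mid X_j=x]\to\prod_{o=0}^{h-1}\big(1-e^{-(o+s)/\alpha}\big). \tag{7}$$

*For every $\alpha$ and every $h\ge2$, the limiting probability of error is strictly smaller than Sinnamon's. Both it and the limiting expected error are at most $e(1+\alpha)\,e^{-\alpha G(h/\alpha)}$.*

At Sinnamon's preferred $h\approx\alpha\ln2$, the exponent is already $G(\ln2)\approx1.06$, against $(\ln2)^2\approx0.48$. It increases to $\pi^2/6$ as $h/\alpha$ grows.

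*Proof.* Here $\Lambda(t-o)=o+s$ and ties have probability zero, so Lemma 5.1 gives (7). The probability of error is the integral of (7) over $s\in[0,1]$. By the AM–GM inequality, which is strict for $h\ge2$, this is at most

$$\frac1h\sum_{o=0}^{h-1}\int_0^1\big(1-e^{-(o+s)/\alpha}\big)^h\,ds=\int_0^1\big(1-e^{-hs/\alpha}\big)^h\,ds.$$

The right side is Sinnamon's probability of error.

Next, (7) is at most $\exp(-\sum_{o=1}^hg(o/\alpha))$, and $\sum_{o=1}^hg(o/\alpha)\ge\alpha G(h/\alpha)-\alpha G(1/\alpha)$. Since $g(z)\le\ln(1+1/z)$,

$$\alpha G(1/\alpha)\le\int_0^1\ln\frac{1+\alpha}{v}\,dv=1+\ln(1+\alpha).$$

Finally, $\overline Z\le1$ gives $\mathbb E\overline Z\le\mathbb P[\overline Z>0]$. ∎

**Theorem 5.3 (Error of Pack).** *For every $\alpha,\eta>0$ there is an $h$ such that, in the sparse limit, Pack fails to return an active value exactly with limiting probability at most $P^*(\alpha)+\eta$. Moreover, $P^*(\alpha)\le6e^{-\pi^2\alpha/6}$ for all $\alpha$, and $P^*(\alpha)\sim e^{-\pi^2\alpha/6}$ as $\alpha\to\infty$.*

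*Proof.* A failure requires either $H>h$, or that each cell $\pi_o(j)$ with $o<H$ receives a priority of at least $y_o$ from another coordinate. We have $\Lambda(y)\le\alpha g(y)$. By Lemma 5.1, the limiting failure probability is at most

$$\mathbb P[H>h]+\mathbb E\prod_{o<H}\big(1-e^{-g(y_o)}\big)=\mathbb P[H>h]+\mathbb E\,e^{-\sum_oy_o}.$$

The first term is below $\eta$ for large $h$. By Lemma 4.1, the second equals

$$\big(1-\alpha g(\beta)\big)b+\alpha\int_\beta^\infty\frac{e^{-y}}{e^y-1}\,dy=\big(1-\alpha g(\beta)\big)b+\alpha\big(g(\beta)-b\big).$$

This is $P^*(\alpha)$, because $g(\beta)=-\ln(1-b)$.

The bracket in (4) equals $\sum_{r\ge2}b^r/(r(r-1))$, which lies in $[0,b^2]$. Hence $b(1-\alpha b)\le P^*\le b$. Also, $b=e^{-\pi^2\alpha/6}e^{\alpha\mathrm{Li}_2(b)}$ by (3).

Suppose $\alpha\ge1$. Since $g(z)\ge-\ln z$, we have $G(\alpha)\ge G(1)\ge1$, and so $\beta\ge\alpha$. Then $\alpha b\le\alpha\mathrm{Li}_2(b)\le\frac{\pi^2}6\alpha e^{-\alpha}$, which gives both estimates. For $\alpha<1$ the claimed upper bound exceeds $1$. ∎

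**Theorem 5.4 (Error of Shuffle).** *For every $\alpha>0$ and every active $j$, in the sparse limit,*

$$\limsup\ \mathbb E\big[\overline X_j-\underline X_j\big]\le8\,e^{-\pi^2\alpha/4}.$$

*Proof.* Condition on $X_j$ and let $\ell^*$ be its level. Let $F_\ell$ be the event that, for every $o$, another coordinate sends a priority of at least $y_{j\ell o}$ to $\pi_o(j)$. If no cell holds a record of $j$, then level $\ell$ is feasible exactly when $F_\ell$ occurs. Therefore

$$\overline X_j-\underline X_j\le\frac1K\mathbf 1_{F_{\ell^*}}+\sum_{\ell\ne\ell^*}\mathbf 1_{F_{\ell^*}\cap F_\ell}. \tag{8}$$

Put $\nu_{\ell o}=\Lambda(y_{j\ell o})/\alpha=(\sigma_{j\ell}(o)+1-\theta_{j\ell o})/\alpha$. Given the permutations, these variables are independent and have means $z_{\sigma_{j\ell}(o)}$. Both $1-e^{-\nu}$ and $1-e^{-\min(\nu,\nu')}$ are concave. Lemma 5.1 and Jensen's inequality give $\lim\mathbb P[F_{\ell^*}]\le Q$. For $\ell\ne\ell^*$ they give

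$$\lim\mathbb P[F_{\ell^*}\cap F_\ell]\le\mathbb E\prod_{c=0}^{h-1}\big(1-e^{-z_{\min(c,\sigma(c))}}\big)=Q^2\,\mathbb E\prod_{c=0}^{h-1}\Big(1+\frac1{e^{z_{\max(c,\sigma(c))}}-1}\Big),$$

where $\sigma=\sigma_{j\ell}\circ\sigma_{j\ell^*}^{-1}$ is a uniform permutation.

Each factor in the last product is non-increasing in $\sigma(c)$. By the Joag-Dev–Proschan inequality and $1+v\le e^v$, its expectation is at most

$$\exp\Big(\frac1h\sum_{c=0}^{h-1}\frac{2c+1}{e^{z_c}-1}\Big)\le\exp\Big(\frac{2\alpha}h\sum_{c\ge0}e^{-z_c/2}\Big)\le\exp\Big(\frac{4\alpha^2}h\Big)\le e.$$

We used $2c+1=2\alpha z_c$, the bound $z/(e^z-1)\le e^{-z/2}$, and $\sum_ce^{-z_c/2}=1/(2\sinh\frac1{4\alpha})\le2\alpha$.

By (8), the limiting expected width is at most $Q/K+(K-1)eQ^2\le(1+e)Q^{3/2}$. Appendix B shows that

$$Q\le1.65\,e^{-\pi^2\alpha/6}, \tag{9}$$

and $(1+e)\,1.65^{3/2}<8$. ∎

### 5.3 Lower Bounds on the Sketching Error

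Now consider an arbitrary max-sketch with $m<n$, and put $\kappa=1-m/n$. The inequalities in this section hold for all finite $n$ and $m$.

Within cell $k$, compare the pairs $(f_{ki}(t),i)$ lexicographically. Given $x$, call a value $t$ *hidden at $j$* if, in every cell $k$ with $f_{kj}(t)>-\infty$, some active $i\ne j$ satisfies

$$(f_{ki}(x_i),i)>(f_{kj}(t),j).$$

Let $D_j$ be the set of values hidden at $j$. It depends only on the coordinates other than $j$.

**Lemma 5.5.** *Let $x'$ be obtained from $x$ by replacing $x_j$ with an element of $D_j$ at any number of active coordinates for which $x_j\in D_j$. Here all the sets $D_j$ are computed from $x$. Then $u(x')=u(x)$.*

*Proof.* A new value writes to cell $k$ either $-\infty$ or at most what some active coordinate of $x$ writes there. So $u_k(x')\le u_k(x)$. If $u_k(x)$ is finite, the active coordinate $i$ with the largest pair in cell $k$ has $x_i\notin D_i$. It is unchanged, so equality holds. ∎

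The decoder cannot distinguish $x$ from $x'$ and must be valid for both. Every decoder therefore satisfies $\overline Z\ge W_J$, where

$$W_j=(\sup D_j-V_j)\,\mathbf 1_{V_j\in D_j}. \tag{10}$$

To bound $W_J$ from below, we reveal the potential values of the other coordinates but not which of them are active. Let $\omega$ consist of the functions $f$, the index $J$, and $(V_i)_{i\ne J}$. Define

$$r_{kj}(t)=\#\{i\ne j:(f_{ki}(V_i),i)>(f_{kj}(t),j)\},\qquad Y_j(t)=\sum_{k:\,f_{kj}(t)>-\infty}g\big(p\,r_{kj}(t)\big).$$

The function $Y_J(\cdot)$ is determined by $\omega$. Write $Y=Y_J(V_J)$.

**Lemma 5.6.** *The following hold.*

1. *$\mathbb P[t\in D_J\mid\omega]\ge e^{-Y_J(t)}$ for every $t$.*
2. *If $n_k$ coordinates have $f_{kj}(V_j)>-\infty$, their ranks $r_{kj}(V_j)$ are $0,1,\dots,n_k-1$ in some order.*
3. *$\mathbb P[Y<\infty]\ge\kappa$. If the sketch makes $h$ writes, then $\mathbb E[Y\mathbf 1_{Y<\infty}]\le\alpha G(h/\alpha)\le\pi^2\alpha/6$.*

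*Proof.* In cell $k$, the value $t$ is beaten when one of $r=r_{kJ}(t)$ specified coordinates is active. This event is increasing in $B$ and has probability $1-(1-p)^r\ge e^{-g(pr)}$. Harris's inequality gives part 1. Part 2 holds because the pairs are totally ordered.

For part 3, $Y=\infty$ only if $J$ has rank $0$ in some cell, and at most $m$ coordinates do. Given $f$ and $V$, the mean of $Y\mathbf 1_{Y<\infty}$ over $J$ is at most

$$\frac1n\sum_k\sum_{r=1}^{n_k-1}g(pr)\le\frac1\psi\sum_kG(pn_k)\le\alpha G(h/\alpha).$$

The last step uses the concavity of $G$ and $\sum_kn_k\le hn$. ∎

Every sketch makes $m$ writes, so the bound $\pi^2\alpha/6$ always applies.

**Theorem 5.7 (Optimal Probability of Error).** *Every max-sketch and every decoder satisfy*

$$\mathbb P[\overline Z>0]\ge P^*(\alpha)-\frac mn.$$

*Hence $P^*(\alpha)$ is the optimal probability of error in the sparse limit, for every $\alpha>0$, with or without monotonicity.*

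*Proof.* The value $V_J$ has a density and is independent of $D_J$, so $V_J=\sup D_J$ has probability zero. By (10) and Lemma 5.6,

$$\mathbb P[\overline Z>0]\ge\mathbb P[V_J\in D_J]\ge\mathbb E\,e^{-Y}.$$

Define $\Gamma(y)=\int_0^y\min(b,e^{-v})\,dv$. This function is increasing and concave with $\Gamma(0)=0$, so it is subadditive. The function $e^{-y}+\Gamma(y)$ is non-increasing, and its limit is $\Gamma(\infty)=b(1+\beta)\le1$. Consequently

$$e^{-Y}\ge b(1+\beta)-\Gamma(Y)\ge b(1+\beta)-\sum_{k:\,f_{kJ}(V_J)>-\infty}\Gamma\big(g(p\,r_{kJ}(V_J))\big).$$

By part 2 of Lemma 5.6, the expectation of the last sum is at most

$$\frac mn\sum_{r\ge0}\Gamma(g(pr))\le\frac mn+\alpha\int_0^\infty\Gamma(g(z))\,dz.$$

We have $g(z)>v$ exactly when $z<g(v)$. The integral therefore equals

$$\int_0^\infty\min(b,e^{-v})\,g(v)\,dv=b\,G(\beta)+b+(1-b)\ln(1-b).$$

Substituting $\alpha G(\beta)=\beta$ gives the inequality. Theorem 5.3 gives optimality. ∎

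The argument also covers membership filters. Bloom filters, MinHash sketches and HyperLogLog sketches all have the form (2), with constant functions $f_{kj}$.

**Corollary 5.8.** *Suppose a max-sketch of the set $nz(X)$ is used on its own to answer membership queries with no false negatives. In the sparse limit, the optimal false positive rate, for a uniform query conditioned on being inactive, is $P^*(\alpha)$.*

*Proof.* Inserting a hidden coordinate does not change the sketch, so that coordinate must be accepted. The proof above bounds the probability of being hidden from below. Conversely, use Pack and accept $j$ when inserting it would change no cell. The proof of Theorem 5.3 bounds the probability of this event. ∎

We now turn to the size of the error.

**Theorem 5.9 (Optimal Expected Error).** *For every decoder, the following hold.*

1. *A monotone max-sketch that makes $h$ writes has*
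$$\mathbb E\overline Z\ge\mathbb EW_J\ge\frac\kappa C\exp\Big(-\frac{1+\alpha G(h/\alpha)}{\kappa}\Big).$$
2. *Every max-sketch has*
$$\mathbb E\overline Z\ge\mathbb EW_J\ge\frac1{13C}\exp\Big(-\frac{2+\pi^2\alpha/4}{\kappa}\Big).$$

*In the sparse limit, for every $\alpha>0$, the optimal expected error of monotone max-sketches thus lies between $\frac1{eC}e^{-\pi^2\alpha/6}$ and $6e^{-\pi^2\alpha/6}$. That of all max-sketches lies between $\frac1{100C}e^{-\pi^2\alpha/4}$ and $8e^{-\pi^2\alpha/4}$.*

Part 1 also shows that Stagger is within a factor $e^2C(1+\alpha)$ of the best monotone sketch for every number of writes.

*Proof of part 1.* For a monotone sketch, $D_j$ is closed downwards in $[0,1]$. So $W_j=\int_0^1\mathbf 1_{V_j<t}\mathbf 1_{t\in D_j}\,dt$, and

$$\mathbb EW_J\ge\mathbb E\int_0^1\Phi(t)e^{-Y_J(t)}\,dt\ge\frac1C\,\mathbb E\big[\Phi(V_J)e^{-Y}\big].$$

Let $\rho=\mathbb P[Y<\infty]\ge\kappa$. The variable $-\ln\Phi(V_J)$ is non-negative with mean $1$. Apply Jensen's inequality conditionally on $Y<\infty$. By Lemma 5.6, the last expectation is at least $\rho\exp(-(1+\alpha G(h/\alpha))/\rho)$, which is increasing in $\rho$.

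*Proof of part 2.* Fix $y\ge0$ and condition on $\omega$. Let

$$A=\{t:Y_J(t)\le y\},\qquad\gamma=\mu(A),\qquad\delta=e^{-y}.$$

Each point of $A$ is hidden with probability at least $\delta$. Suppose $\gamma>0$, and split $A$ from left to right into three parts $A_1,A_2,A_3$ of measure $\gamma/3$. The distance between $A_1$ and $A_3$ is at least $\gamma/(3C)$.

Let $U$ be the event that $D_J$ meets $A_3$. It is increasing in $B$, and $\tau=\mathbb P[U\mid\omega]$ is positive. We give one bound that is strong when $\tau$ is large and another that is strong when $\tau$ is small.

First, if $V_J\in A_1\cap D_J$ and $U$ occurs, then $W_J\ge\gamma/(3C)$. Harris's inequality gives $\mathbb P[t\in D_J,\,U\mid\omega]\ge\delta\tau$ for each $t\in A_1$. Hence

$$\mathbb E[W_J\mid\omega]\ge\frac{\gamma^2\delta\tau}{9C}. \tag{11}$$

Second, every measurable $D\subseteq[0,1]$ satisfies

$$\int_D(\sup D-t)\,d\mu(t)\ge\frac1C\int_D\mu\big(D\cap(t,1]\big)\,d\mu(t)=\frac{\mu(D)^2}{2C}.$$

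The variable $T=\mu(D_J\cap A_3)$ has conditional mean at least $\gamma\delta/3$ and vanishes outside $U$. By the Cauchy–Schwarz inequality,

$$\mathbb E[W_J\mid\omega]\ge\frac{\mathbb E[T^2\mid\omega]}{2C}\ge\frac{\gamma^2\delta^2}{18C\tau}. \tag{12}$$

The geometric mean of (11) and (12) does not involve $\tau$. It gives $\mathbb E[W_J\mid\omega]\ge\gamma^2\delta^{3/2}/(13C)$, which also holds when $\gamma=0$. Since $\mathbb E\gamma=\mathbb P[Y\le y]$, averaging over $\omega$ yields

$$13C\,\mathbb EW_J\ge\mathbb P[Y\le y]^2\,e^{-3y/2}.$$

In particular $\mathbb EW_J>0$. Define $y^*$ by $13C\,\mathbb EW_J=e^{-3y^*/2}$. Then $\mathbb P[Y\le y]\le e^{3(y-y^*)/4}$ for all real $y$. Integrating over $y\le y^*$ gives $\mathbb E(y^*-Y)_+\le4/3$. By Lemma 5.6,

$$y^*\,\mathbb P[Y<\infty]\le\mathbb E[Y\mathbf 1_{Y<\infty}]+\mathbb E(y^*-Y)_+\le\frac{\pi^2\alpha}6+\frac43.$$

Thus $3y^*/2\le(2+\pi^2\alpha/4)/\kappa$, which proves part 2.

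The limiting statements follow from $\kappa\to1$, the inequality $13e^2<100$, and Theorems 5.3 and 5.4. ∎

### 5.4 Inner Product Error

A scoring rule need not bound each coordinate separately, so it might hope to gain from cancellation between coordinates. The next result shows that this gains at most a constant factor. Call a score $S$, computed from $q$, $f$, $u(x)$ and $nz(x)$, *valid* if $S\ge\langle q,x\rangle$ always.

**Theorem 5.10.** *Let $q$ be a uniformly random rearrangement of the coordinates of any non-zero $w\in\mathbb R^n$, independent of $X$ and the sketch. In the sparse limit, every valid score from a max-sketch satisfies*

$$\liminf\frac{\mathbb E[S-\langle q,X\rangle]}{p\|w\|_1}\ge\frac{e^{-\pi^2\alpha/4}}{100C}.$$

*For Shuffle the limit superior is at most $8e^{-\pi^2\alpha/4}$, even with the fixed query $q=w$. For monotone sketches and $w\ge0$, the optimum lies between $\frac1{eC}e^{-\pi^2\alpha/6}$ and $6e^{-\pi^2\alpha/6}$.*

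The rearrangement prevents the sketch from reserving cells for a query it knows in advance.

*Proof.* Let $W_j^-=(V_j-\inf D_j)\mathbf 1_{V_j\in D_j}$. Lemma 5.5 lets us move all hidden coordinates at once, each in the direction of the sign of $q_j$. Validity therefore forces

$$S-\langle q,X\rangle\ge\sum_jB_j\big(q_j^+W_j+q_j^-W_j^-\big),$$

where $q_j^\pm=\max(\pm q_j,0)$. The right side has expectation $p\|w^+\|_1\mathbb EW_J+p\|w^-\|_1\mathbb EW_J^-$.

The reflection $t\mapsto1-t$ preserves the class of max-sketches and the density bound. So part 2 of Theorem 5.9 bounds $\mathbb EW_J^-$ as well as $\mathbb EW_J$. For monotone sketches and $w\ge0$, use part 1 instead.

For the upper bounds, the score of Section 4.2 exceeds $\langle q,X\rangle$ by at most $\sum_jB_j|q_j|(\overline X_j-\underline X_j)$. Apply Theorems 5.3 and 5.4. ∎

## 6 Evaluation

Table 1 evaluates the limiting formulas at the three sizes tabulated in [6]. The entries come from (4), (6), (7) and Theorem 5.9, and are not measurements of a retrieval system.

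**Table 1.** Sketching error. Sinnamon uses the best $h\le3$ for each entry, and Stagger uses $h=3$. The probabilities do not depend on the value distribution. The expected errors are for values uniform on $[-1,1]$.

| | $m=\psi/2$ | $m=\psi$ | $m=2\psi$ |
|---|---|---|---|
| **Probability of error** | | | |
| Sinnamon | 0.568 | 0.368 | 0.168 |
| Stagger | 0.539 | 0.273 | 0.088 |
| Optimum $P^*$ | 0.516 | 0.218 | 0.039 |
| **Expected error** | | | |
| Sinnamon | 0.432 | 0.242 | 0.091 |
| Stagger | 0.403 | 0.185 | 0.055 |
| Lower bound for monotone sketches | 0.323 | 0.142 | 0.027 |

At $m=\psi/2$, no max-sketch reduces Sinnamon's probability of error by as much as a tenth of its value, whatever the precision of its cells. The room for improvement grows quickly with size. At $m=2\psi$, three staggered writes roughly halve the probability of error, and the optimum is more than four times smaller than Sinnamon's.

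## 7 Discussion and Conclusion

We determined how accurately $m$ maxima can bound the values of a sparse vector. The optimal probability of error is given by (4) at every size. The optimal expected error has exponent $\pi^2/6$ for monotone sketches and $\pi^2/4$ in general.

As the target error tends to zero, Sinnamon's upper-bound sketch needs $\pi^2/(6\ln^22)\approx3.42$ times as many cells as Stagger. With signed queries, its two halves together need $\pi^2/(2\ln^22)\approx10.27$ times as many cells as Shuffle. No max-sketch improves on the latter ratio.

These comparisons count cells. The lower bounds hold at any precision, but the constructions have different costs in bits. Stagger adds only an offset to each cell, whereas Pack and Shuffle store a coordinate index. Shuffle's decoder also inspects a number of levels that is exponential in $\alpha$. When $\alpha>1$, listing the values takes less space than any of these sketches, Sinnamon included. The reasons to use a max-sketch in that range are its fixed probe positions and its merge properties.

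Three questions remain open. Our bounds on the expected error match only up to a constant factor, and its exact value at a fixed $\alpha$ is unknown. We do not know the best error of non-monotone sketches when the decoder may read only a few fixed cells. Finally, learned sparse representations activate some coordinates far more often than others, and the counterpart of (4) for such data would have to weigh document frequencies against query frequencies.

## A Proof of Lemma 4.1

Put $\beta_i=2^{-i}\beta$. Define $\rho_0(y)=\alpha/(e^y-1)$ on $(0,\beta_0]$, and recursively

$$\rho_{i+1}(y)=\rho_i(y)-\rho_i(\beta_i-y)\qquad\text{on }(0,\beta_{i+1}].$$

Extend each function by zero. By induction, each $\rho_i$ is non-negative and non-increasing. Indeed, $y\le\beta_i-y$ on the new interval, and the subtracted term is non-decreasing in $y$.

For $i\ge0$ and $y\in(\beta_{i+1},\beta_i)$, form the tuple consisting of $2^i$ copies of $y$ and $2^i$ copies of $\beta_i-y$. Give it weight $2^{-i}\rho_i(y)\,dy$. Every such tuple is finite and sums to $\beta$.

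The entries of the stage-$i$ tuples have intensity $\rho_i(y)$ on $(\beta_{i+1},\beta_i)$ and $\rho_i(\beta_i-y)$ on $(0,\beta_{i+1})$. That intensity equals $\rho_i-\rho_{i+1}$ almost everywhere. Since $\beta_i\to0$, the sum over all stages telescopes to $\rho_0$.

Each tuple sums to $\beta$, so the total weight of these tuples is

$$\frac1\beta\int_0^\beta y\rho_0(y)\,dy=\frac\alpha\beta\big(G(\beta)-\beta g(\beta)\big)=1-\alpha g(\beta).$$

Now add the singletons $y>\beta$ with weight $\alpha\,dy/(e^y-1)$. Their total weight is $\alpha g(\beta)$, so the result is a probability distribution. Its entries have intensity $\alpha/(e^y-1)$ on all of $(0,\infty)$, and the integral of this over $[y,\infty)$ is $\alpha g(y)$. ∎

## B Proof of Equation (9)

Since $g''(z)=1/(4\sinh^2(z/2))\le z^{-2}$, the function $v\mapsto g(v/\alpha)+\ln v$ is concave. Its integral over $[c,c+1]$ is therefore at most its value at $c+1/2$. Summing over $c<h$ gives

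$$\alpha G(h/\alpha)+\ln Q\le\sum_{c=0}^{h-1}\ln\big(c+\tfrac12\big)-(h\ln h-h).$$

The right side increases with $h$, by the concavity of the logarithm. By Stirling's formula its limit is $\ln\sqrt2$. Thus

$$Q\le\sqrt2\,\exp\Big(-\frac{\pi^2\alpha}6+\alpha\,\mathrm{Li}_2(e^{-h/\alpha})\Big).$$

Finally, $h\ge4\alpha^2$ gives $\alpha\,\mathrm{Li}_2(e^{-h/\alpha})\le\frac{\pi^2}6\alpha e^{-4\alpha}\le\frac{\pi^2}{24e}$, and $\sqrt2\,e^{\pi^2/(24e)}<1.65$. ∎
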